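# Reconciling Entity Resolution Measures: One Result Approximates Every Invariant, Additive, Monotone Metric

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Entity Resolution (ER) results are judged by their distance to a gold standard, and the measures in use are known to conflict. Generalized merge distance (GMD) lets each application configure its own measure, but does each application then need its own result? We show that, up to a constant factor, it does not, provided the measure is *regular*: invariant under renaming records, additive, monotone, and subject to a relaxed triangle inequality. Given $O(\log n)$ independent samples from any distribution over gold standards on $n$ records, our algorithm computes one result in $O(n\log^2 n)$ time, without being told the measure. With high probability, the expected loss of this result is within a constant factor of the optimum for all regular measures at once. The constant depends only on the slack in the triangle inequality. The class contains Variation of Information and every GMD with order independent costs that satisfies such an inequality. The same result is also within a constant factor of optimal for the errors of pairwise $F_1$, cluster $F_1$ and the $K$ measure. The triangle inequality cannot be dropped: for basic merge distance and pairwise error, every result can be forced to lose a factor of $n^{1/3}/8$ in one of the two.

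## 1. INTRODUCTION

An Entity Resolution (ER) system partitions a set of records so that each cluster describes one real-world entity. Its output often has many consumers. A resolved customer table, for instance, may feed both billing and marketing, and the two may disagree about which errors are serious.

Menestrina, Whang, and Garcia-Molina [1] showed that the standard ER measures frequently rank results in opposite orders. Their remedy was the *generalized merge distance* (GMD), in which a specialist prices the splits and merges needed to repair a result. They suggested that the configured measure could then guide the resolution itself. This paper asks how much is lost if the result must be produced before any measure is chosen.

The question only arises when the truth is uncertain, so we model the gold standard as a random partition. As an example, suppose each of $n$ records belongs to one of $k$ entities, uniformly and independently, where $3\le k\ll n$ and $k$ divides $n$. Table 1 scores three results by their number of wrong pairs and by Variation of Information (VI) [2].

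| Result | Expected wrong pairs | VI |
|---|---|---|
| $R_1$: all singletons | $\binom n2/k$ | $\ge\log(n/k)$ |
| $R_2$: one cluster | $\binom n2(1-1/k)$ | $\le\log k$ |
| $R_3$: $k$ equal clusters | $\le 2\binom n2/k$ | $\le 2\log k$ |

Table 1: A conflict and a compromise

Result $R_1$ is the exact pairwise optimum, yet its VI is poor. Result $R_2$ has the opposite defect. Result $R_3$ does reasonably well on both. We prove that such a compromise exists for every distribution, and that it can serve an infinite family of measures with no loss that grows with $n$.

The paper makes the following contributions:

- We define *regular* measures by four properties (invariance, additivity, monotonicity and a relaxed triangle inequality), and we identify large classes of regular GMD measures (Section 4).
- We give a near-linear-time algorithm, called Stitch, whose single output is, with high probability, within a constant factor of optimal for every regular measure. The guarantee tolerates arbitrary corruption of any fixed fraction of the distribution below one half. The output is also within a constant factor of optimal for $1-pF_1$, $1-cF_1$ and $1-K$ (Section 5).
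- We show that the triangle inequality is necessary for this guarantee, that two measures from [1] conflict by a polynomial factor, and that selecting the best sample can lose a factor of $\Omega(\log n)$ (Section 6).

The constants in our analysis are large, and we have not tried to optimize them.

## 2. FRAMEWORK

Let $I$ be a set of $n\ge2$ records. For a partition $P$, we write $P_i$ for the cluster containing record $i$ and $P|X$ for the restriction of $P$ to a set $X$. We write $P\preceq Q$ if $P$ refines $Q$, and $P\wedge Q$ for the coarsest common refinement. The symbol $\triangle$ denotes symmetric difference, and $\lg x=\lfloor\log_2x\rfloor$.

A *measure* assigns a number $d(P,Q)\ge0$ to any two partitions of the same subset of $I$, with $d(P,P)=0$. The gold standard $S$ is drawn from a distribution $\mu$ on partitions of $I$. For example, $\mu$ may be a Bayesian posterior, or the uniform distribution on the outputs of several ER algorithms.

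**Definition 2.1.** *A result $R$ is $\lambda$-optimal for $d$ if $\mathbb E\,d(R,S)\le\lambda\,\mathbb E\,d(Q,S)$ for every partition $Q$ of $I$.*

We recall GMD from [1]. Merging clusters of sizes $x$ and $y$ costs $f_m(x,y)$, and the reverse split costs $f_s(x,y)$. Both functions are nonnegative, symmetric and nondecreasing. A path of operations from $P$ to $Q$ is *legal* if each merge produces a subset of a cluster of $Q$, and $GMD(P,Q)$ is the least cost of a legal path. A function is *order independent* if $f(x,y)+f(x+y,z)=f(x,z)+f(x+z,y)$ for all $x,y,z$. We use two published facts.

- **(G1)** Some minimum cost legal path performs all of its splits before its merges [1, Theorem 4.1].
- **(G2)** If $f_m$ and $f_s$ are order independent, then every path that splits $P$ into $P\wedge Q$ and then merges into $Q$ has minimum cost [1, Theorem 4.2].

The choice $f_m=f_s=1$ gives the basic merge distance $BMD$. The choice $f_m=f_s=xy$ gives the *pairwise distance* $d_p$, the number of pairs that are together in exactly one of the two partitions. We also use the *cluster distance* $d_c(P,Q)=|P\triangle Q|$, the number of clusters that occur in exactly one of them.

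## 3. EXISTING APPROACHES

Minimizing expected distance to a random partition is known as consensus clustering, or as Bayesian point estimation. The closest lines of work are these:

- *One measure at a time.* The pairwise loss goes back to Binder [3], and VI was advocated by Wade and Ghahramani [4]. For $d_p$, Ailon et al. [5] obtain a factor of $4/3$, recently improved to $1.21+\varepsilon$ by Azgor et al. [6]. Rastelli and Friel [7] give a greedy method for many losses, which is run separately for each loss.
- *Selecting a sample.* For any metric, a sample from $\mu$ is 2-optimal in expectation. By averaging, some sample is $2L$-optimal for each of $L$ given metrics. This bound says nothing about an infinite family.
- *Many objectives at once.* Davies et al. [8] and Cao et al. [9] find one correlation clustering that approximates all $\ell_p$ norms, respectively all monotone symmetric norms, of the vector of wrong pairs per record. Their objectives all aggregate pair errors, so they do not include VI or general merge and split costs. Goel and Estrin [10] ask a similar question for concave costs in network design.
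- *Structure of measures.* Rossi [11] obtains metrics as shortest paths in the partition lattice. Gösgens et al. [12] study axioms for measures, and our condition on splits is a weak form of their monotonicity.

To our knowledge, no earlier work gives a simultaneous constant factor for the family considered here. Our algorithm borrows two ideas. Scoring a point by the smallest ball around it that holds a majority is the robust selection rule of Nemirovski and Yudin, developed by Hsu and Sabato [13]. Choosing separated balls in order of radius is the Vitali covering argument, as used for facility location by Mettu and Plaxton [14].

## 4. REGULAR MEASURES

We consider measures that ignore the names of records and add up errors in unrelated parts of the data. They should not increase when a record is deleted or a false merge is undone. Finally, two partitions close to a third should be close to each other.

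**Definition 4.1.** *For $\kappa\ge1$, a measure $d$ is $\kappa$-regular if it has the following properties.*

1. *Invariance: renaming records does not change $d$.*
2. *Additivity: $d(P\cup P',Q\cup Q')=d(P,Q)+d(P',Q')$ when $P,Q$ partition one set and $P',Q'$ partition a disjoint set.*
3. *Monotonicity: $d(P|X,Q|X)\le d(P,Q)$ for all $X$, and $d(T,Q)\le d(P,Q)$ whenever $P\wedge Q\preceq T\preceq P$.*
4. *Relaxed triangle inequality: $d(P,Q)\le\kappa\,(d(T,P)+d(T,Q))$ for all $P,Q,T$.*

Taking $T=Q$ in Property 4 shows that $d$ is symmetric up to a factor of $\kappa$. Every metric has Property 4 with $\kappa=1$.

### 4.1 Relationship to GMD

**Theorem 4.1.** *(a) If $f_m$ and $f_s$ are order independent, then GMD has Properties 1–3.*

*(b) If $f_m=f_s=f$ and $f(x+x',y+y')\ge f(x,y)+f(x',y')$ for all positive integers, then GMD is 1-regular, whether or not $f$ is order independent.*

**Proof.** In both cases invariance is clear. By (G1), we may consider only paths whose splits come first, and all such paths are legal. Such a path decomposes over the two sets in Property 2, which gives additivity. Restricting it to a set $X$ does not increase the cost of any operation, which gives the first half of Property 3.

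(a) If $P\wedge Q\preceq T\preceq P$, then by (G2) some minimum cost path from $P$ to $Q$ passes through $T$. Hence $GMD(T,Q)\le GMD(P,Q)$.

(b) For $W\preceq P$, let $c(P,W)$ be the least cost of splitting $P$ into $W$. Then
$$GMD(P,Q)=\min_{W\preceq P\wedge Q}\,[c(P,W)+c(Q,W)].$$
Given a partition $Z$, perform each split separately inside each cluster of $Z$. By the hypothesis and the monotonicity of $f$, this shows $c(P\wedge Z,W\wedge Z)\le c(P,W)$. Taking $Z=T$ completes Property 3.

For Property 4, let $W_1$ and $W_2$ attain $GMD(T,P)$ and $GMD(T,Q)$, and put $W=W_1\wedge W_2$. The same inequality gives $c(W_1,W)\le c(T,W_2)$ and $c(W_2,W)\le c(T,W_1)$. So the path through $P,W_1,W,W_2,Q$ costs at most $GMD(T,P)+GMD(T,Q)$. □

Part (b) covers $d_p$ and the hybrid cost $xy+1$ of [1]. It also covers costs with sharp thresholds, such as $xy\cdot\mathbf 1[x+y\ge t]$. The measure $n\cdot VI$ is a GMD with order independent costs [1, Theorem 4.3] and is a metric [2], so it is 1-regular. The cost $k_1+k_2xy$ with $k_1\ge0$ and $k_2>0$ gives a $(1+k_1/k_2)$-regular measure, by part (a) and comparison with $d_p$.

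For one more example, let $\mathrm{out}(A;Q)$ be the number of records of $A$ outside the largest cluster of $Q|A$. The van Dongen distance
$$d_v(P,Q)=\sum_{A\in P}\mathrm{out}(A;Q)+\sum_{B\in Q}\mathrm{out}(B;P)$$
is a metric [15]. It is 1-regular, because $\mathrm{out}(A;Q)$ is nondecreasing in $A$ and superadditive over disjoint sets $A$.

## 5. COMPUTING A COMMON RESULT

### 5.1 The Stitch Algorithm

Stitch has two phases. The first finds clusters that recur, up to a few records, in most samples. It keeps a slightly shrunken *core* of each, since a measure may charge heavily for a cluster that is even one record too large. The second phase lets each remaining record follow a sample that is typical for that record.

Fix $\varepsilon\in(0,1/2]$, let $\eta=\varepsilon/4$, and let $m$ be a sufficiently large multiple of $\log n$, depending on $\varepsilon$. Each phase draws $2m$ fresh samples from $\mu$, of which $m$ are *candidates* and $m$ are *tests*. For a set $B$ and a partition $S$, define
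$$\delta(B,S)=\min\{|B\triangle B'|:\ B'\in S\text{ or }B'=\varnothing\}.$$

**Phase 1: cores.**

1. Let $\mathcal C$ consist of $\varnothing$ and all clusters of all candidates. For $C\in\mathcal C$, let $r_C$ be the least integer $r$ such that $\delta(C,S)\le r$ for at least $(1/2+\eta)m$ tests $S$.
2. Scan $\mathcal C$ by nondecreasing $r_C$, starting with $\varnothing$. Make $C$ a *center* unless an earlier center $C'$ has $|C\triangle C'|\le2r_C$. A set $B$ *matches* a center $C$ if $|B\triangle C|\le r_C$.
3. For each center $C$, take the records $i\in C$ such that $S_i$ matches $C$ in more than half of the tests. Discard arbitrary records until at most $\max(|C|-2r_C,0)$ remain. Call the result $\mathrm{core}(C)$.

**Phase 2: blocks.** Let $U$ be the set of records in no core. For $i\in U$, write
$$u_i(S)=\lg|S_i\cap U|,\qquad v_i(S,T)=\lg|S_i\cap T_i\cap U|.$$

4. Let $a_i$ be the lower median of $u_i(T)$ over the candidates $T$. For each candidate $T$, let $b_i(T)$ be the lower median of $v_i(S,T)$ over the tests $S$.
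5. Among candidates with $u_i(T)\le a_i$, let $b_i$ be the $\lceil\eta m\rceil$-th largest value of $b_i(T)$. A candidate $T$ *suits* $i$ if $u_i(T)\le a_i$ and $b_i(T)\ge b_i$.
6. For each $a$, process the records with $a_i=a$ in rounds $k=1,2,\dots$. In each round, pick the candidate $T$ that suits the most unassigned records, and give those records $T^{(i)}=T$ and $k_i=k$. A *group* consists of all records that share $a_i$, $k_i$ and the cluster of $T^{(i)}$.
7. List $U$ by nondecreasing $a_i$, keeping each group contiguous. Repeatedly cut off a *block* of $2^{a_i}$ records, where $i$ is the first remaining record. The last block may be short.

The output $R$ consists of the nonempty cores and the blocks.

Distinct centers satisfy $|C\triangle C'|>2\max(r_C,r_{C'})$, so no set matches two centers. The majority condition in Step 3 therefore makes the cores disjoint, and $R$ is a partition.

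### 5.2 The Guarantee

**Theorem 5.1.** *For fixed $\varepsilon\in(0,1/2]$, Stitch uses $O(\log n)$ independent samples and $O(n\log^2n)$ time. With probability at least $1-1/n$, its output $R$ has the following property. For every $\kappa\ge 1$, every $\kappa$-regular measure $d$, every partition $Q$ of $I$, and every set $G$ of partitions with $\mu(G)\ge1/2+\varepsilon$,*
$$d(R,Q)\le\lambda(\kappa,\varepsilon)\;\mathbb E\,[\,d(Q,S)\mid S\in G\,].\tag{1}$$
*The constant $\lambda(\kappa,\varepsilon)$ depends only on $\kappa$ and $\varepsilon$. Inequality (1) also holds for $d=d_c$, with a constant depending only on $\varepsilon$.*

**Proof.** Inequality (1) is proved in Appendices A and B. For the running time, compute the nonempty cluster intersections of all $O(m^2)$ pairs of samples, in $O(n)$ time per pair by bucket sorting. A set disjoint from $C$ is never closer to $C$ than $\varnothing$ is, so these tables contain every distance that Phase 1 needs. With linear-time selection, Steps 1–5 take $O(m^2n)$ time. Step 6 has at most $m$ rounds for each $a$, so it obeys the same bound. Step 7 takes linear time. □

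The partitions outside $G$ are arbitrary and may be adversarial. In particular, if a $(1/2+\varepsilon)$ share of $\mu$ lies within distance $t$ of the true partition in *some* regular measure, then $R$ lies within $O(t)$ of the truth in that measure. The threshold $1/2$ is best possible, as two equally likely partitions show.

**Corollary 5.2.** *Let $R$ have the property in Theorem 5.1 with $\varepsilon=1/4$. Then $R$ is $O_\kappa(1)$-optimal for every $\kappa$-regular measure. It is also $O(1)$-optimal for $d_c$, $1-K$, $1-pF_1$ and $1-cF_1$, as defined in [1].*

**Proof.** For a regular measure or $d_c$, let $G$ contain all partitions. Combine (1) with $d(R,S)\le\kappa^2d(R,Q)+\kappa\,d(Q,S)$.

The $K$ measure is $\sqrt{(1-x)(1-y)}$, where
$$nx=\sum_{A\in R}\Big(|A|-\sum_{B\in S}\frac{|A\cap B|^2}{|A|}\Big)$$
and $y$ is defined with $R$ and $S$ exchanged. The term for $A$ lies between $\mathrm{out}(A;S)$ and $2\,\mathrm{out}(A;S)$. Also $(x+y)/2\le1-K\le x+y$. So $n(1-K)$ is within a factor of 2 of $d_v$.

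Both $1-pF_1$ and $1-cF_1$ have the form
$$\ell(P,Q)=\frac{d(P,Q)}{N(P)+N(Q)},$$
with $0/0=0$. Here $d$ is $d_p$ or $d_c$, and $N$ counts clustered pairs or clusters. In both cases $|N(P)-N(Q)|\le d(P,Q)$ and $\ell\le1$. If $\ell(Q,S)\le1/2$, then $N(Q)$ and $N(S)$ are within a factor of 3.

Let $\theta=\mathbb E\,\ell(Q,S)$. We may assume $\theta\le1/8$, since otherwise every result is within a factor of 8 of $Q$. The set $G=\{S:\ell(Q,S)\le4\theta\}$ has probability at least $3/4$, and $d(Q,S)\le16\theta N(Q)$ on $G$. By (1), $d(R,Q)=O(\theta N(Q))$. When $\ell(Q,S)\le1/2$, the triangle inequality now gives $\ell(R,S)=O(\theta+\ell(Q,S))$. Otherwise $\ell(R,S)\le1\le2\ell(Q,S)$. Taking expectations finishes the proof. □

## 6. UNAVOIDABLE CONFLICTS

We first show that Property 4 is necessary for a measure to share in our guarantee.

**Theorem 6.1.** *Let $d$ be any measure. Suppose that for every $\mu$, some result is $\lambda$-optimal for $d$ and satisfies (1) for $d_p$, for all $Q$ and $G$, with $\varepsilon=1/4$. Then $d$ has Property 4 on partitions of $I$, with $\kappa=3\lambda$.*

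**Proof.** Give $P$ probability $3/4$ and $Q$ probability $1/4$. Inequality (1), with reference partition $P$ and $G=\{P\}$, forces the result to be $P$. Comparing it with any $T$ gives $\frac14d(P,Q)\le\lambda\left(\frac34d(T,P)+\frac14d(T,Q)\right)$. □

Together with Theorem 4.1(a), this identifies the order independent GMD measures that can share in the guarantee: exactly those with Property 4 for some constant $\kappa$. Without that property, a conflict can be polynomially large, even if we ask only for small expected loss.

**Theorem 6.2.** *Let $n=q^3$ with $q\ge2$. There is a distribution $\mu$ such that any result that is $\lambda$-optimal for both $BMD$ and $d_p$ has $\lambda\ge n^{1/3}/8$.*

**Proof.** Use the distribution of Table 1 with $k=q^2$. The single cluster has $BMD$ at most $k$, and the singletons have expected $d_p$ at most $n^2/(2k)$.

A cluster $A\in R$ meets at least $\min(|A|,k)/2$ entities in expectation, and $BMD(R,S)\ge|R\wedge S|-k$. Each pair inside $A$ is wrong with probability at least $1/2$. Since $\lambda\ge1$, the two optimality conditions give
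$$\sum_{A\in R}\min(|A|,k)\le4\lambda k,\qquad\sum_{A\in R}|A|^2\le3\lambda n^2/k.$$
Suppose $\lambda<q/8$. The first bound then places at least $n/2$ records in at most $4\lambda$ clusters. Hence $\sum|A|^2\ge n^2/(16\lambda)$. The second bound gives $q^2\le48\lambda^2$, a contradiction. □

This conflict comes from the restriction to legal paths. If arbitrary unit cost merges and splits are allowed, the distance lies between $d_c/3$ and $d_c$, and Corollary 5.2 applies.

Finally, the common result must in general be assembled from several samples.

**Theorem 6.3.** *For infinitely many $n$, there is a distribution $\mu$ such that every partition in its support loses a factor of $\Omega(\log n)$ for some 1-regular GMD.*

**Proof.** Let $Q$ have $2^{L-j}$ clusters of size $j+1$ for each $j=1,\dots,L$, so that $n\le3\cdot2^L$. Obtain $S^j$ by breaking the clusters of size $j+1$ into singletons, and let $\mu$ be uniform on $S^1,\dots,S^L$.

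Given $\ell$, use the cost $xy\cdot\mathbf 1[x+y>\ell]$ and put $M=2^{L-\ell}\ell$. Then $d(S^\ell,S^j)\ge M$ for every $j\ne\ell$. Also $d(Q,S^j)=0$ for $j<\ell$. Removing one record at a time shows $d(Q,S^{\ell+i})\le2^{-i}(i+1)^2M$ for $i\ge0$, and these bounds sum to at most $12M$. So $S^\ell$ loses a factor of at least $(L-1)/12$. □

## 7. CONCLUSION

ER measures can disagree about which of two results is better. We have shown that the regular measures nevertheless all accept one common result, up to a constant factor, and that this result can be found in near-linear time. For order independent GMD, the relaxed triangle inequality is exactly the condition needed for our guarantee.

Three questions remain open. We do not know the best constant. We have not covered the closest cluster $F_1$ measure, the fifth measure surveyed in [1]. We also do not know whether Property 4 suffices for GMD with costs outside the two cases of Theorem 4.1.

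# APPENDIX

## A. THE COST OF BREAKING A CLUSTER

Theorem 5.1 assumes only the four properties of Definition 4.1. This appendix derives the estimates we need from them. Fix a $\kappa$-regular measure $d$. We write $x\lesssim y$ if $x\le cy$ for a constant $c$ depending only on $\kappa$ and $\varepsilon$, and $x\asymp y$ if both directions hold.

For a set $A$ and partitions $P$ and $Z$, define
$$F(A;Z)=d(\{A\},Z|A),\qquad F(P;Z)=\sum_{A\in P}F(A;Z)=d(P,P\wedge Z).$$
Here $Z$ is restricted to the relevant records when necessary. A set $X$ in place of $Z$ stands for the partition into $X$ and its complement. By Property 3, $F(A;Z)$ is nondecreasing in $A$. We call the clusters of $Z|A$ *pieces*.

**Lemma A.1.**

*(a) If $W\preceq T\preceq P$, then $d(P,W)\asymp d(P,T)+d(T,W)$. In particular, $F(A;Z)\lesssim F(A;Z')$ when $Z'|A\preceq Z|A$.*

*(b) $d(P,Q)\asymp F(P;Q)+F(Q;P)$.*

*(c) $F(A;Z\wedge Z')\lesssim F(A;Z)+F(A;Z')$.*

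*(d) $F(P;Z)\lesssim d(P,Q)+F(Q;Z)$.*

**Proof.** Property 3 gives $d(T,W)\le d(P,W)$ in (a) and $d(P\wedge Q,Q)\le d(P,Q)$ in (b). The remaining inequalities in (a) and (b) follow from Property 4.

For (c), work inside $A$. By (b),
$$F(A;Z\wedge Z')\lesssim F(A;Z)+d(Z,Z\wedge Z')\lesssim F(A;Z)+d(Z,Z').$$
Now bound $d(Z,Z')$ by Property 4 with $T=\{A\}$.

For (d), we have $F(P;Z)\lesssim F(P;Q\wedge Z)\lesssim d(P,Q\wedge Z)\lesssim d(P,Q)+F(Q;Z)$. □

### A.1 Single Cuts

Let $\psi(s,r)$ be the maximum of $F(A;X)$ over $X\subseteq A\subseteq I$ with $|A|\le s$ and $|X|\le r$. Let $\beta(s)=\psi(s,s)$. Both functions are nondecreasing. By Properties 1 and 3, the maximum is attained on any given set $A$ of size $s$.

For integers $r,r'\ge0$, Lemma A.1(a,c) gives $\psi(s,r+r')\lesssim\psi(s,r)+\psi(s,r')$. Hence $r\lesssim r'$ implies $\psi(s,r)\lesssim\psi(s,r')$. We use this without further comment.

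**Lemma A.2.** *(a) $\psi(|A|,\mathrm{out}(A;Z))\lesssim F(A;Z)$.*

*(b) $\sum_{B\in P}\psi(|B|,\delta(B,Q))\lesssim d(P,Q)$.*

**Proof.** (a) Divide the pieces into two sides. If the largest piece has at least $|A|/3$ records, let it form one side. Otherwise add pieces to one side until it first has at least $|A|/3$ records. In both cases the smaller side has a size $x$ with $\mathrm{out}(A;Z)/3\le x\le|A|/2$.

By invariance and Lemma A.1(a), cutting off any $x$ records costs $\lesssim F(A;Z)$. Every smaller subset of $A$ is the intersection of two subsets of size $x$. So $\psi(|A|,x)\lesssim F(A;Z)$ by Lemma A.1(a,c).

(b) For $B\in P$, let $B'\in Q$ have the largest intersection with $B$. Then
$$\delta(B,Q)\le|B\setminus B'|+\min(|B\cap B'|,\,|B'\setminus B|).$$
By invariance, a cut attaining $\psi(|B|,\delta(B,Q))$ can be chosen as $X'_B\cup X_B$, where $X'_B\subseteq B\setminus B'$, $X_B\subseteq B\cap B'$ and $|X_B|\le|B'\setminus B|$. By (a), $\sum_BF(B;X'_B)\lesssim d(P,Q)$.

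Let $X=\bigcup_BX_B$ and consider $C\in Q$. The largest piece of $P|C$ contains at most $\mathrm{out}(C;P)$ records of $X$. The other pieces contain $\mathrm{out}(C;P)$ records in total. So $|X\cap C|\le2\,\mathrm{out}(C;P)$, and (a) gives $F(Q;X)\lesssim d(P,Q)$. By Lemma A.1(d), $\sum_BF(B;X_B)=F(P;X)\lesssim d(P,Q)$. Combining the two cuts by Lemma A.1(a,c) proves (b). □

### A.2 Costs per Record

For $0\le v\le u\le\lg n$, let $\gamma(u,v)=2^{-u}F(A;Z)$, where $|A|=2^u$ and all pieces have size $2^v$. Set $\gamma(u,v)=\gamma(u,0)$ for $v<0$, and $\gamma(u,v)=0$ for $v>u$. First arguments of $\gamma$ always lie in $[0,\lg n]$.

**Lemma A.3.** *There is a constant $\alpha=\alpha(\kappa)$ such that:*

*(a) $\gamma(u',v')\lesssim\gamma(u,v)$ if $u'\le u$ and $v'\ge v$.*

*(b) $\gamma(u,v)\lesssim\gamma(u,w)+\gamma(w,v)$.*

*(c) $\gamma(u,u-jk)\lesssim j^\alpha\gamma(u,u-k)$ for integers $j\ge1$ and $k\ge0$.*

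*(d) If $u=\lg s$, then $2^u\gamma(u,u-1)\le\beta(s)$. If also $s\le2^a$, then $\beta(s)\lesssim s\,\gamma(a,u-1)$.*

**Proof.** Apply additivity and Lemma A.1(a) to nested partitions with equal pieces. This gives (a), and gives (b) when $v\le w\le u$. The other cases of (b) follow from (a).

For (c), identify $A$ with $\{0,1\}^u$. The partition by $\min(2k,u)$ coordinates is the meet of two partitions by $\min(k,u)$ coordinates each. So $\gamma(u,u-2k)\lesssim\gamma(u,u-k)$ by Lemma A.1(c). Iterate $\lceil\log_2j\rceil$ times and apply (a).

The first claim of (d) holds by definition. For the second, let $w=\lceil\log_2s\rceil$. Lemma A.2(a), applied to a bisection, gives $\beta(s)\le\beta(2^w)\lesssim2^w\gamma(w,w-1)$. Now apply (a). □

The next lemma says that, up to the cost of one cut, the cost of breaking a set can be charged to individual records.

**Lemma A.4.** *Let $|A|=s\ge1$, $u=\lg s$ and $v_i=\lg|Z_i\cap A|$. Then*
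$$F(A;Z)+\beta(s)\ \asymp\ \sum_{i\in A}\gamma(u,v_i)+\beta(s).$$

**Proof.** Number the records $1,\dots,s$ so that the pieces are intervals of nondecreasing length. Let $J$ be the partition into the *bands* $J_\ell=\{i\le s:\lg i=\ell\}$ for $0\le\ell\le u$, and let $w_\ell=v_{2^\ell}$. By Lemma A.3(c,d),
$$\sum_{\ell=0}^u\big[\beta(2^\ell)+2^\ell\gamma(u,\ell-1)\big]\lesssim\sum_{\ell=0}^u2^{\ell-u}(u-\ell+1)^\alpha\,\beta(s)\lesssim\beta(s).\tag{2}$$

*Separating the bands.* Let $P^j$ separate the top $2^j$ bands and keep the rest together. Then $F(A;P^0)\le\beta(s)$, and $P^j=J$ once $2^j\ge u$.

For $2^j<u$, put $h=u-2^j+1$. The step from $P^j$ to $P^{j+1}$ breaks the set $\{1,\dots,2^h-1\}$. It is refined by the partition of $\{0,\dots,2^h-1\}$ into intervals of length $2^{\max(h-2^j,0)}$. Therefore
$$d(P^j,P^{j+1})\lesssim2^h\gamma(u,u-2^{j+1})\lesssim2^{\alpha j-2^j}\beta(s).$$
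Chaining these steps with Property 4 multiplies step $j$ by at most $\kappa^{2j+4}$. The resulting series converges, so $F(A;J)\lesssim\beta(s)$. Applying Lemma A.1(a,c) to $Z\wedge J$ now gives
$$F(A;Z)+\beta(s)\asymp\sum_\ell F(J_\ell;Z)+\beta(s).\tag{3}$$

*Inside a band.* Let $E$ and $E'$ partition an interval $X$ into subintervals, and suppose each cluster of $E$ meets at most three clusters of $E'$. Color the clusters of $E'$ cyclically with three colors. The meet of $E$ with this coloring refines $E'$, and the coloring is the meet of two cuts. Hence $F(X;E')\lesssim F(X;E)+\beta(|X|)$.

For $\ell\ge1$, the pieces meeting $J_\ell$ have at least $2^{w_\ell}$ records, and those meeting $J_{\ell-1}$ have fewer than $2^{w_\ell+1}$. Comparing $Z$ with intervals of length $2^{w_\ell}$ gives
$$F(J_\ell;Z)\lesssim2^\ell\gamma(\ell,w_\ell)+\beta(2^\ell),\qquad2^{\ell}\gamma(\ell-1,w_\ell)\lesssim F(J_{\ell-1};Z)+\beta(2^\ell).\tag{4}$$

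*Summing.* The $2^{\ell-1}$ records of $J_{\ell-1}$ have $v_i\le w_\ell$, so $2^\ell\gamma(\ell,w_\ell)\lesssim\sum_{i\in J_{\ell-1}}\gamma(u,v_i)$. With (2)–(4) and $F(J_0;Z)=0$, this proves the upper bound on $F(A;Z)$.

Conversely, the records of $J_\ell$ have $v_i\ge w_\ell$, so
$$\sum_i\gamma(u,v_i)\lesssim\gamma(u,0)+\sum_{\ell=1}^u2^\ell\big[\gamma(u,\ell-1)+\gamma(\ell-1,w_\ell)\big].$$
By (2)–(4), this is $\lesssim F(A;Z)+\beta(s)$. □

It follows that a breaking cost can be estimated from a random subset, however its records are correlated.

**Lemma A.5.** *Let $Y$ be a random set that contains each record with probability at least $\eta$. Then*
$$F(A;Z)\lesssim\psi(|A|,\mathrm{out}(A;Z))+\mathbb E\,F(A\cap Y;Z).$$

**Proof.** Remove the largest piece from $A$, leaving a set $A'$ of size $r=\mathrm{out}(A;Z)$. We may assume $r\ge1$. By Lemma A.1(a), $F(A;Z)\lesssim\psi(|A|,r)+F(A';Z)$. Also $\beta(r)\le\psi(|A|,r)$.

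With $u=\lg r$ and $v_i=\lg|Z_i\cap A'|$, Lemma A.4 gives
$$F(A';Z)\lesssim\beta(r)+\eta^{-1}\,\mathbb E\sum_{i\in A'\cap Y}\gamma(u,v_i).$$
Let $Z'$ partition $A'$ into the set $A'\setminus Y$ and the clusters of $Z|(A'\cap Y)$. A record of $Y$ has a piece in $Z'$ no larger than its piece in $Z$. So by Lemma A.4 the last sum is $\lesssim F(A';Z')+\beta(r)$. By Lemma A.1(a), this is $\lesssim F(A'\cap Y;Z)+\beta(r)$, and $A'\cap Y\subseteq A\cap Y$. □

## B. ANALYSIS OF THE STITCH ALGORITHM

Section 5 deferred the proof of inequality (1), which we give here. The plan is to apply Lemma A.5 to the set $Y$ of records on which a random partition behaves as Stitch expected. We bound the single cuts in Section B.2 and the cost of the blocks in Section B.3.

### B.1 What the Samples Certify

For $B\subseteq I$, let $\rho(B)$ be the least integer $r$ with $\mu(\delta(B,S)\le r)\ge1/2+2\eta$. Then
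$$\mu(\delta(B,S)\ge\rho(B))\ge1/2-2\eta,\qquad\rho(C)\le\rho(B)+|B\triangle C|.\tag{5}$$

**Lemma B.1.** *With probability at least $1-1/n$, all of the following hold.*

*(a) $r_C\le\rho(C)$ for all $C\in\mathcal C$.*

*(b) If $i\in\mathrm{core}(C)$, then $\mu(S_i\text{ matches }C)\ge1/2-\eta$.*

*(c) Every $B\subseteq I$ has some $C\in\mathcal C$ with $|B\triangle C|\le3\rho(B)$.*

*(d) For $i\in U$, each of the events $u_i(S)\le a_i$, $\ u_i(S)\ge a_i$ and $v_i(S,T^{(i)})\ge b_i$ has probability at least $1/2-\eta$.*

*(e) For $i\in U$, we have $\mu(H(i,a_i,b_i))\le2\eta$, where*
$$H(i,a,b)=\{T:\ u_i(T)\le a\text{ and }\mu(v_i(S,T)>b)>1/2+\eta\}.$$

**Proof.** For (c), give each $B\subseteq I$ the ball $\{B':|B\triangle B'|\le\rho(B)\}$. Scan the balls by nondecreasing radius, and retain those disjoint from all balls retained earlier. A ball that omits $\varnothing$ contains a cluster of $S$ with probability at least $1/2$. Since $S$ has at most $n$ clusters, at most $2n$ retained balls omit $\varnothing$. So, except with probability $2n2^{-m}$, every retained ball contains a member of $\mathcal C$. The ball of any $B$ meets a retained ball of no larger radius, and (c) follows.

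By Hoeffding's inequality, the frequency of a fixed event among $m$ samples is within $\eta$ of its probability, except with probability $2e^{-2\eta^2m}$. We apply this to three families:

- For the tests of Phase 1, given its candidates: the events $\delta(C,S)\le r$ and $|S_i\triangle C|\le r$, with $C\in\mathcal C$ and $i\in C$.
- For the candidates of Phase 2, given $U$: the events $u_i\le a$ and $H(i,a,b)$.
- For the tests of Phase 2, given $U$ and its candidates: the events $v_i(S,T)\ge b$, with $T$ a candidate.

There are $O(mn^3)$ events, so a union bound makes all the frequencies accurate. Parts (a), (b) and (d) follow from the definitions. A candidate $T\in H(i,a_i,b_i)$ then has $u_i(T)\le a_i$ and $b_i(T)>b_i$. By Step 5, fewer than $\eta m$ candidates are of this kind, which gives (e). □

Fix a run for which Lemma B.1 holds. That event does not depend on $d$, $Q$ or $G$, which we now fix as well. From here on, $S$, $S'$ and $S''$ are independent draws from $\mu$ *conditioned on $G$*, and
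$$D=\mathbb E\,d(Q,S).$$
Thus $\mathbb E\,d(S,S')\le2\kappa D$. Since $\mu(G)\ge1/2+4\eta$, **every event of $\mu$-probability at least $1/2-3\eta$ now has probability at least $\eta$.**

Let $Y=Y(S)$ consist of the records $i\in\mathrm{core}(C)$ for which $S_i$ matches $C$, over all centers $C$, together with the records $i\in U$ for which $v_i(S,T^{(i)})\ge b_i$. By Lemma B.1(b,d), each record lies in $Y$ with probability at least $\eta$.

### B.2 Cores

**Lemma B.2.** *Let $C$ be a center and let $B\subseteq I$.*

*(a) If $\mathrm{core}(C)\ne\varnothing$, then a partition has at most one cluster matching $C$, and such a cluster has at least $|\mathrm{core}(C)|$ records.*

*(b) $|C\setminus\mathrm{core}(C)|\le r_C/\eta$.*

*(c) Some center $C'$ has $r_{C'}\le4\rho(B)$ and $|B\triangle C'|\le11\rho(B)$. Consequently $\mathrm{out}(B;R)\lesssim\rho(B)$ and $|B\cap U|\lesssim\rho(B)$.*

*(d) If $B$ matches $C$, then $r_C\le11\rho(B)$.*

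**Proof.** (a) Here $|C|>2r_C$. A matching cluster contains at least $|C|-r_C>|C|/2$ records of $C$, and the core has at most $|C|-2r_C$.

(b) We may assume $|C|>2r_C$. At least $(1/2+\eta)m$ tests have a matching cluster, and each such cluster misses at most $r_C$ records of $C$. A record that fails the majority condition is missed at least $\eta m$ times. So at most $r_C/\eta$ records fail. After the discarding in Step 3, the number missing is at most $\max(r_C/\eta,2r_C)=r_C/\eta$.

(c) Take $C_0\in\mathcal C$ from Lemma B.1(c). Lemma B.1(a) and (5) give $r_{C_0}\le4\rho(B)$. By Step 2, some center $C'$ has $r_{C'}\le r_{C_0}$ and $|C_0\triangle C'|\le2r_{C_0}$. This proves the first claim. Both $\mathrm{out}(B;R)$ and $|B\cap U|$ are at most $|B\setminus\mathrm{core}(C')|$, which is $\lesssim\rho(B)$ by (b).

(d) Take $C'$ from (c). If $C'=C$, we are done. Otherwise $2r_C<|C\triangle C'|\le r_C+11\rho(B)$. □

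**Lemma B.3.** *Each of the following is $\lesssim D$:*
$$\sum_{B\in Q}\psi(|B|,\mathrm{out}(B;R)),\qquad\mathbb E\sum_{B\in S}\psi(|B|,|B\cap U|),\qquad\sum_{\text{cores }A\in R}\psi(|A|,\mathrm{out}(A;Q)).$$

**Proof.** Let $\Theta(P)=\sum_{B\in P}\psi(|B|,\rho(B))$. By (5), $\delta(B,S)\ge\rho(B)$ with probability at least $\eta$. So Lemma A.2(b) gives $\Theta(P)\lesssim\mathbb E\,d(P,S)$ for every fixed $P$. Hence $\Theta(Q)\lesssim D$ and $\mathbb E\,\Theta(S)\lesssim D$. The first two bounds now follow from Lemma B.2(c).

Let $A=\mathrm{core}(C)$ be nonempty. With probability at least $\eta$, some $B\in S$ matches $C$. In that case Lemma B.2(a,d) gives $|A|\le|B|$ and
$$\mathrm{out}(A;Q)\le|A\setminus B|+\mathrm{out}(B;Q)\le11\rho(B)+\mathrm{out}(B;Q).$$
By Lemma A.2(a), $\psi(|A|,\mathrm{out}(A;Q))\lesssim\psi(|B|,\rho(B))+F(B;Q)$. No cluster matches two centers, so the third sum is $\lesssim\mathbb E\,[\Theta(S)+F(S;Q)]\lesssim D$. □

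Since $\beta(|B\cap U|)\le\psi(|B|,|B\cap U|)$, the second bound implies
$$\mathbb E\sum_{B\in S|U}\beta(|B|)\lesssim D.\tag{6}$$

### B.3 Blocks

We first record four facts about Phase 2.

- We have $b_i\le a_i$, since $v_i(S,T)\le u_i(T)$.
- The block containing $i$ has at most $2^{a_i}$ records.
- A group with value $a$ has fewer than $2^{a+1}$ records, so it meets at most three blocks.
- Every record is suited by at least $\eta m$ candidates, so each round assigns at least an $\eta$ fraction of the remaining records with value $a$.

By the last fact, the rounds shrink geometrically for each value of $a$. Therefore
$$\sum_{i\in U}k_i^\alpha\,\gamma(a_i,a_i-1)\lesssim\sum_{i\in U}\gamma(a_i,a_i-1).\tag{7}$$

Put $h_i=\max(a_i,u_i(S))$. The next lemma shows that $D$ pays for the range of scales from $h_i$ down to $b_i$.

**Lemma B.4.** $\ \mathbb E\sum_{i\in U}\gamma(h_i,b_i-1)\lesssim D$.

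**Proof.** Let $g_i=\mathbb E\,\gamma(u_i(S),v_i(S,S')-1)$. For $v\le u$, Lemma A.3 gives $\gamma(u,v-1)\lesssim\gamma(u,v)+\gamma(u,u-1)$. Apply Lemma A.4 to each cluster of $S|U$ with $Z=S'$. Using Lemma A.3(d) and (6), we obtain
$$\sum_{i\in U}g_i\lesssim\mathbb E\,d(S|U,S'|U)+\mathbb E\sum_{B\in S|U}\beta(|B|)\lesssim D.$$

By Lemma B.1(d,e), with probability at least $\eta$ we have $u_i(S')\le a_i$ and $S'\notin H(i,a_i,b_i)$. Given such an $S'$, the event $v_i(S,S')\le b_i$ has probability at least $\eta$. Independently, $u_i(S'')\ge a_i$ has probability at least $\eta$. When all three events occur, Lemma A.3(a,b) gives
$$\gamma(a_i,b_i-1)\lesssim\gamma(u_i(S''),u_i(S))+\gamma(u_i(S),v_i(S,S')-1).$$
Since $v_i(S'',S)\le u_i(S)$, both terms have expectation $\lesssim g_i$. Hence $\gamma(a_i,b_i-1)\lesssim g_i$.

The event $u_i(S')\le a_i$ is independent of $S$ and implies $v_i(S,S')\le a_i$. So $\mathbb E\,\gamma(u_i(S),a_i)\lesssim g_i$ as well. Finally, $\gamma(h_i,b_i-1)\lesssim\gamma(u_i(S),a_i)+\gamma(a_i,b_i-1)$. □

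Records that follow different candidates may be separated in $R$, which makes the intersections of $R$ with $S$ smaller. We now show that this costs only a constant factor. For $i\in Y\cap U$, let $t_i=\lg|R_i\cap S_i\cap Y|$.

**Lemma B.5.** $\ \mathbb E\sum_{i\in Y\cap U}\gamma(h_i,t_i-1)\lesssim D$.

**Proof.** Fix $S$ and a cluster $B\in S|U$, and let $u=\lg|B|$. For $i\in B\cap Y$, put
$$x_i=h_i-b_i,\qquad z_i=x_i+k_i,\qquad j_i=u-t_i+1\ge1.$$
Both $a_i$ and $u$ lie in $[b_i,h_i]$.

For an integer $z\ge1$, consider the records $i\in B\cap Y$ with $z_i\le z$. They have $|a_i-u|<z$ and $k_i\le z$. So they use at most $2z^2$ pairs $(a_i,k_i)$, and each pair determines one candidate. By the definition of $Y$, the cluster of that candidate containing $i$ shares at least $2^{b_i}\ge2^{u-z+1}$ records with $B$. A candidate has at most $2^z$ such clusters. These records therefore lie in at most $2z^22^z$ groups, and so in at most $6z^22^z$ blocks.

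Call $i$ *exceptional* if $j_i>2z_i$. The exceptional records with $j_i=j$ lie in at most $2j^22^{j/2}$ blocks. Each of these blocks meets $B\cap Y$ in fewer than $2^{u-j+2}$ records. By Lemma A.3(c,d),
$$\sum_{i\text{ exceptional}}\gamma(u,t_i-1)\lesssim\sum_{j\ge1}j^22^{u-j/2}\,j^\alpha\gamma(u,u-1)\lesssim\beta(|B|).$$
For these records we use $\gamma(h_i,t_i-1)\lesssim\gamma(h_i,b_i)+\gamma(u,t_i-1)$.

Every other record of $B\cap Y$ satisfies
$$a_i-(t_i-1)=(a_i-u)+j_i\le3x_i+2k_i\le5\max(x_i,k_i).$$
By Lemma A.3,
$$\begin{aligned}\gamma(h_i,t_i-1)&\lesssim\gamma(h_i,a_i)+\gamma(a_i,a_i-5x_i)+\gamma(a_i,a_i-5k_i)\\&\lesssim\gamma(h_i,h_i-6x_i)+k_i^\alpha\gamma(a_i,a_i-1)\\&\lesssim\gamma(h_i,b_i)+k_i^\alpha\gamma(a_i,a_i-1).\end{aligned}$$
Both $\gamma(h_i,b_i)$ and $\gamma(a_i,a_i-1)$ are $\lesssim\gamma(h_i,b_i-1)$. Sum over $B$, take expectations, and apply (6), (7) and Lemma B.4. □

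**Lemma B.6.** *We have $\sum_{\text{blocks }A}\beta(|A|)\lesssim D$ and $\mathbb E\,d(R|Y,S|Y)\lesssim D$.*

**Proof.** Let $A$ be a block. Then $|A|\le2^{a_i}$ for every $i\in A$, and $t_i\le\lg|A|$ for every $i\in A\cap Y$. By Lemma A.3(d,a),
$$\beta(|A|)\lesssim\sum_{i\in A}\gamma(a_i,\lg|A|-1)\lesssim\eta^{-1}\,\mathbb E\sum_{i\in A\cap Y}\gamma(h_i,t_i-1).$$
Lemma B.5 gives the first claim.

For the second claim, cut every cluster of $S|Y$ along $U$. By Lemma B.3, this has expected cost $\lesssim D$. On $Y\setminus U$, the partitions $R$ and $S$ coincide, by Lemma B.2(a) and because no cluster matches two centers. By additivity, it remains to bound their distance on $Y\cap U$.

Apply Lemma A.1(b), and then Lemma A.4 to every cluster of the two restricted partitions. Any such cluster $X$ has $\lg|X|\le h_i$ for all $i\in X$. So the distance on $Y\cap U$ is
$$\lesssim\sum_{\text{blocks }A}\beta(|A|)+\sum_{B\in S|U}\beta(|B|)+\sum_{i\in Y\cap U}\gamma(h_i,t_i-1).$$
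Its expectation is $\lesssim D$ by the first claim, (6) and Lemma B.5. □

### B.4 Proof of Theorem 5.1 for Regular Measures

Apply Lemma A.5 to every cluster of $R$ with $Z=Q$, and to every cluster of $Q$ with $Z=R$. By Lemma A.1(b),
$$d(R,Q)\lesssim\sum_{A\in R}\psi(|A|,\mathrm{out}(A;Q))+\sum_{B\in Q}\psi(|B|,\mathrm{out}(B;R))+\mathbb E\,d(R|Y,Q|Y).$$
Lemma B.3 bounds the second sum and the cores in the first sum. A block $A$ contributes at most $\beta(|A|)$, and Lemma B.6 bounds the total of these terms. Finally, Properties 3 and 4 give
$$d(R|Y,Q|Y)\lesssim d(R|Y,S|Y)+d(Q,S),$$
whose expectation is $\lesssim D$ by Lemma B.6. Hence $d(R,Q)\lesssim D$, which is (1). □

### B.5 Proof of Theorem 5.1 for the Cluster Distance

The metric $d_c$ lacks Property 3, so we argue directly from Lemmas B.1 and B.2. Let $D=\mathbb E\,|Q\triangle S|$, and let $\nu(P)$ count the clusters $B\in P$ with $\rho(B)\ge1$. By (5), each such cluster is absent from $S$ with probability at least $\eta$. Hence $\nu(Q)\lesssim D$ and $\mathbb E\,\nu(S)\lesssim D$.

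*Clusters of $Q$.* By Lemma B.2(b,c), a nonempty set $B$ with $\rho(B)=0$ is a core. So $|Q\setminus R|\le\nu(Q)$. For the same reason, $S|U$ has at most $\nu(S)$ clusters.

*Cores.* Let $A=\mathrm{core}(C)$ belong to $R\setminus Q$. With probability at least $\eta$, some $B\in S$ matches $C$. If $\rho(B)=0$, then Lemma B.2(d,b) gives $B=C=A$, so $B\in S\setminus Q$. Otherwise $B$ is counted by $\nu(S)$. No cluster matches two centers, so the number of such cores is at most $\eta^{-1}\,\mathbb E\,[\nu(S)+|S\setminus Q|]\lesssim D$.

*Blocks.* Suppose $U\ne\varnothing$, and let the blocks have sizes $s_1,\dots,s_p$ in order of creation. Then $s_1\le\dots\le s_{p-1}$. A record $i$ in block $j\le p-2$ has $2^{a_i}\le s_{j+1}$. Give this record weight $1/s_j$ if $u_i(S)\le a_i$, and give all other records weight zero. The expected total weight is at least $\eta(p-2)$.

A cluster of $S|U$ of size $x$ receives weight only from blocks $j$ with $s_{j+1}>x/2$. At most one of these blocks has $s_j\le x/2$, and it contributes at most 1. The others contribute at most $x\cdot2/x=2$ in total. Thus $\eta(p-2)\le3\,\mathbb E\,\nu(S)$. Since $U\ne\varnothing$ forces $\nu(S)\ge1$, we get $p\lesssim\mathbb E\,\nu(S)\lesssim D$.

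Adding the three bounds gives $|R\triangle Q|\lesssim D$. □
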